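# Additive Approximation of Effective Resistances in Dynamic Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shortest path distances and effective resistances can both be approximated from a small linear sketch of a graph. For shortest paths the cost of additive error is known: in a single pass, a spanner with additive error $\beta$ takes $\tilde\Theta(n^2/\beta)$ bits [KW14]. For effective resistances the known streaming guarantees are multiplicative.

In this paper we determine the cost of additive error for effective resistances in simple unweighted graphs. We give a single pass dynamic streaming algorithm whose $\tilde O(nd)$-bit sketch yields, with high probability, every effective resistance $R$ to within $\min\{\sqrt R/d^{3/2},\sqrt n/d^{5/2}\}$. Up to polylogarithmic factors this tradeoff is optimal at every scale $R\ge 1/d$, even without deletions. In particular, additive error $\beta$ costs $\tilde\Theta(n^{6/5}/\beta^{2/5})$ bits for $n^{-2}\le\beta\le c\sqrt n$, where $c>0$ is a constant. In contrast, we show that estimating even one shortest path distance in a single pass to within $\beta$, for $1\le\beta\le cn/\log n$, requires $\Omega(n^2/(\beta\log n))$ bits.

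## 1. INTRODUCTION

When a graph is too large to store, distance queries have to be answered from a summary. In the dynamic streaming model [AGM12] the graph arrives as a sequence of edge insertions and deletions, and the summary is usually a random linear function of the edge set. Two standard notions of distance are the length of a shortest path and the effective resistance. In a connected unweighted graph on $n$ vertices both can be as large as $n-1$. A multiplicative guarantee therefore leaves a large absolute error for distant pairs.

Kapralov and Woodruff [KW14] considered both notions. For shortest paths they showed that one pass and $\tilde O(nd)$ bits give a spanner with additive error $n/d$, and that $\Omega(nd)$ bits are necessary. For effective resistances they constructed spectral sparsifiers, whose guarantee is multiplicative.

Later work improved the multiplicative guarantee. A spectral sparsifier can be found in one pass over a dynamic stream with $\tilde O(n/\epsilon^2)$ bits [KLM+14]. Building on the sketches of [ACK+16, JS18, CGP+18], Ding et al. [DGL+25] approximate all resistances to within $1\pm\epsilon$ using $\tilde O(n/\epsilon)$ bits in insertion-only streams, and they prove a matching lower bound. Liu et al. [LNSW26] recently obtained $\tilde O(n/\epsilon)$ bits in dynamic streams for cut queries.

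Thus with $\tilde O(nd)$ bits a resistance $R$ can be estimated to within $R/\sqrt d$ in dynamic streams, and to within $R/d$ without deletions. In the worst case the latter is $n/d$, the same as for additive spanners. We ask whether this is the truth. *How much space does one pass need to approximate effective resistances up to an additive error?*

### Our results.

We consider streams of polynomial length whose final graph is simple, undirected and unweighted. Space means the number of bits kept during the pass, including random seeds. We write $R_{st}$ for the effective resistance between $s$ and $t$. Our main result is that the error need only grow like the square root of the resistance.

**THEOREM 1.** *For every integer $1\le d\le n$ there is a single pass dynamic streaming algorithm for simple unweighted graphs that uses $\tilde O(nd)$ bits and, with high probability, returns for all $s,t$ in the same component an estimate $\hat R_{st}$ with*
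$$|\hat R_{st}-R_{st}|\le\min\left\{\frac{\sqrt{R_{st}}}{d^{3/2}},\ \frac{\sqrt n}{d^{5/2}}\right\}.$$

The algorithm is a linear sketch, and the estimates are computed from it in polynomial time. It does not output a subgraph. With $\tilde O(n)$ bits the error is at most $\sqrt n$. Pairs with $R_{st}\ge1$ get relative error $\epsilon$ from $\tilde O(n/\epsilon^{2/3})$ bits.

The bound improves on $R/d$ whenever $R>1/d$. It is optimal throughout that range, up to polylogarithmic factors in the space:

**THEOREM 2.** *There is a constant $c>0$ such that the following holds for every integer $1\le d\le cn$ and every $r\in[1/d,n]$. A single pass insertion-only algorithm that estimates $R_{st}$ for one fixed pair to within $c\min\{\sqrt r/d^{3/2},\sqrt n/d^{5/2}\}$ with probability $2/3$ uses $\Omega(nd)$ bits. This holds even for connected simple graphs with $r/4\le R_{st}\le12r$.*

The case $r=1/d$ corresponds to the $\Omega(n/\epsilon)$ bound of [DGL+25]. Taking $r=n$ and $d=\Theta((\sqrt n/\beta)^{2/5})$ in the two theorems answers our question.

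**COROLLARY 3.** *For $n^{-2}\le\beta\le c\sqrt n$, the single pass space complexity of estimating the effective resistances of a connected simple unweighted graph to within $\pm\beta$ is $\tilde\Theta(n^{6/5}/\beta^{2/5})$, with or without deletions.*

Constant additive error therefore costs about $n^{6/5}$ bits for resistances and $n^2$ bits for spanners. The lower bound of [KW14] inspects the edges of the spanner, so one might suspect that the gap comes from asking for numbers instead of a subgraph. We rule this out.

**THEOREM 4.** *There is a constant $c>0$ such that for $1\le\beta\le cn/\log n$, a single pass insertion-only algorithm that estimates the shortest path distance of one fixed pair to within $\pm\beta$ with probability $2/3$ uses $\Omega(n^2/(\beta\log n))$ bits.*

Our algorithm starts from the fact that a unit electrical flow carries one unit of current across each level of its potential. Sampling errors at different levels should then cancel, as in a sum of independent terms. There are two obstacles.

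First, the inverse of a sampled Laplacian is biased (see [DLDM21] for this phenomenon), and biases do not cancel. We correct for this with a bilinear version of the reduction from pseudoinverses to quadratic forms in [JS18].

Second, sampling edges by resistance leaves too much variance in the quadratic form. We group the edges by their potential difference. Edges of a group that lie in no large star are sampled inside $d^2$ small random subgraphs. This device goes back to [FKN21] and is used for cuts, as product bucketing, in [LNSW26]. For the large stars we sketch the sampling error itself and subtract it.

### Organization.

Section 2 fixes notation and describes the sampling primitive. Section 3 reduces Theorem 1 to the estimation of one quadratic form, which is carried out in section 4. Theorems 2 and 4 are proved in sections 5 and 6.

## 2. PRELIMINARIES

Let $G=(V,E)$ have Laplacian $L$, and orient each pair of vertices arbitrarily. For $e=(u,v)$ let $b_e=\chi_u-\chi_v$, and write $z(e)=z_u-z_v$ for $z\in\mathbb R^V$. We put $\langle y,z\rangle=y^TLz$ and call $\|z\|^2=\langle z,z\rangle=\sum_{e\in E}z(e)^2$ the *energy* of $z$. The Euclidean norm is $\|\cdot\|_2$. For a pair $e$ inside a component, $R_e=b_e^TL^+b_e=\|L^+b_e\|^2$, and
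$$z(e)=\langle L^+b_e,z\rangle,\qquad z(e)^2\le R_e\|z\|^2.\tag{1}$$
Taking $z=\chi_u$ gives $R_e\ge1/\deg(u)$ for each endpoint $u$ of $e$.

The notation $\tilde O$ hides factors polylogarithmic in $n$. "Whp" means with probability $1-n^{-C}$, for a constant $C$ that we may choose. An estimate has *mean squared error $M$ whp* if $\mathbf E[\mathrm{error}^2\cdot\mathbf 1_{\mathcal G}]\le M$ for an event $\mathcal G$ that holds whp. A sum of $k$ such estimates has mean squared error $k^2M$ whp, whether or not they are independent.

We use three known results.

**THEOREM 5** ([SS08, Tro12]). *Keep each edge independently with probability $p_e\ge\min\{1,CR_e\log n\}$ and give it weight $1/p_e$, where $C$ is a large constant. Whp the resulting Laplacian $L'$ satisfies $\frac34L\preceq L'\preceq\frac54L$.*

**THEOREM 6** ([KLM+14]). *A simple graph on $n'\le n$ vertices has a linear sketch of $\tilde O(n')$ bits from which one obtains whp, in polynomial time, a weighted graph whose Laplacian satisfies $\frac12L\preceq\hat L\preceq\frac32L$.*

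We need the failure probability here to be small in terms of $n$ rather than $n'$. To get this, run $O(\log n)$ copies with accuracy $1/10$ and keep one that is spectrally within a factor $11/9$ of a majority of the copies.

**THEOREM 7** (COUNTSKETCH, [CCF02]). *There is a random linear map with $O(k\log n)$ rows and a seed of polylogarithmic length with the following property. For any fixed vector $a$ of dimension at most $n^2$, whp its image determines every coordinate of $a$ to within $\|a\|_2/\sqrt k$.*

### Sampling sketches.

Give each pair $e$ an independent uniform label $\omega_e\in(0,1]$, and let $E^{(p)}=\{e\in E:\omega_e\le p\}$. The storage of the labels is discussed in section 4.2. The next lemma is essentially the recovery step of [KLM+14]. We prove it in the form that we need.

**LEMMA 8.** *Let $D\ge1$ and let $G$ have $n'\le n$ vertices. The sketch of Theorem 6 yields whp powers of two $p_e\le1$ with $p_e\ge\min\{1,DR_e\}$, for all pairs $e$ inside components. An independent linear sketch of $\tilde O(Dn')$ bits then decides whp whether $e\in E^{(p)}$, for all such $e$ and all powers of two $p\in[1/n,p_e]$.*

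PROOF. Let $r_e=b_e^T\hat L^+b_e\ge\frac23R_e$, and round $\min\{1,2Dr_e\}$ up to a power of two $p_e$. For each $p$, apply one CountSketch map to each of the $n'$ columns of the incidence matrix $B^{(p)}$ of $E^{(p)}$. The rows of this matrix are indexed by all pairs.

Fix $e$ and $p\le p_e$, and let $y=\hat L^+b_e$. By linearity we have the CountSketch of $a=B^{(p)}y$. The coordinate $a_e$ is $r_e$ if $e\in E^{(p)}$ and $0$ otherwise. The maximum principle gives $|y(f)|\le r_e$ for all $f\in E$, and we have $\|y\|^2\le2r_e$. Hence $\|a\|_2^2/r_e^2$ is a sum of independent $[0,1]$ variables with mean at most $2p/r_e\le8D$. It is $O(D+\log n)$ whp. Theorem 7 with $k=O(D+\log n)$ then determines $a_e$ to within $r_e/3$. □

In particular we recover $\{e\in E:\omega_e\le p_e\}$. This set, with weights $1/p_e$, is called a *sample*. Repeating the second sketch gives independent samples with the same probabilities. Since all decodings succeed whp, we analyze the algorithm as if it were given the samples themselves.

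## 3. SINGLE PASS: BASIC ALGORITHM

Let $D$ be the least power of two above $Cd\log n$, for a large constant $C$. Apply Lemma 8 to $G$ and fix the probabilities $p_e$. Edges with $p_e=1$ are known exactly. Let $F$ be the set of the other edges, and put
$$W(z)=\sum_{e\in F}z(e)^2,\qquad \nu_e=\frac1{p_e}-1 .$$
Every $e\in F$ has $R_e<1/D$ and $\nu_e\le1/p_e\le1/(DR_e)$, and $\nu_e=0$ outside $F$. A sample estimates a sum $\sum_e g_e$ without bias and with variance $\sum_e\nu_eg_e^2$. Its Laplacian is $L+\sum_e\eta_eb_eb_e^T$, where the $\eta_e$ are independent with mean $0$ and variance $\nu_e$.

### 3.1 Potential-like vectors

For a closed interval $I$, let $x^I$ be the vector obtained by moving each coordinate of $x$ to the nearest point of $I$.

**DEFINITION 9.** *A vector $x$ is potential-like if $\|x^I\|^2\le2|I|$ for every interval $I$.*

This property holds for potentials computed in a sparsifier as well as in $G$.

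**CLAIM 10.** *Let $L'$ be a weighted Laplacian with the same kernel as $L$ and with $L\preceq2L'$. If $s,t$ lie in one component, then $x=L'^+b_{st}$ is potential-like.*

PROOF. We have $x^I(e)^2\le x^I(e)x(e)$ for every $e$. Therefore $(x^I)^TL'x^I\le(x^I)^TL'x=x^I_s-x^I_t\le|I|$. □

**LEMMA 11.** *If $x$ is potential-like, then $|x(e)|\le2R_e$ for every edge $e$, and $W(x)\le144n/D^2$.*

PROOF. Let $I$ be the interval between the values of $x$ at the ends of $e$. By (1), $x(e)^2=x^I(e)^2\le2R_e|x(e)|$, which is the first statement.

For the second, let $\rho=1/D$. If $u$ is an endpoint of an edge of $F$, then $\deg(u)\ge1/\rho$. Put $I_u=[x_u-8\rho,x_u+8\rho]$. Each neighbor of $u$ whose value lies outside $I_u$ contributes $64\rho^2$ to $\|x^{I_u}\|^2\le32\rho$. So there are at most $1/(2\rho)$ such neighbors, and $I_u$ contains the values of at least $1/(2\rho)$ vertices.

A maximal disjoint family of these intervals thus has at most $2n\rho$ members. By maximality and the first statement, every edge of $F$ has both of its values within $18\rho$ of the center of some member. The edges assigned to one member in this way have energy at most $72\rho$. Hence $W(x)\le144n\rho^2$. □

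It follows that for potential-like $x$ and $e\in F$,
$$|x(e)|\le\frac2D,\qquad \nu_e|x(e)|\le\frac{|x(e)|}{p_e}\le\frac2D.\tag{2}$$
A sample therefore estimates $\|x\|^2$ with variance $O(W(x)/d^2)$. In section 4 we gain another factor of $d$:

**LEMMA 12.** *There is a linear sketch of $\tilde O(nd)$ bits with the following property. For every potential-like $x$ that is independent of the sketch, it gives an estimate* ENERGY$(x)$ *of $\|x\|^2$ with mean squared error $O(W(x)\log^2n/d^3)$ whp.*

### 3.2 From energies to resistances

Fix $s,t$ in one component. Write $b=b_{st}$, $R=R_{st}$, $x^*=L^+b$ and
$$Q=\min\{R,\ n/d^2\}.$$
By Claim 10 and Lemma 11, $W(x^*)=O(Q)$. For any vectors $x,y$, expanding the last term shows that
$$R=b^T(x+y)-\|x\|^2-x^TL(y-x)+\langle x-x^*,y-x^*\rangle.\tag{3}$$
We choose $x$ to be potential-like, and we choose $y$ so that $y-x^*$ is small in every fixed direction. The last term can then be dropped.

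**Algorithm 1** Estimating an effective resistance

1. *During the pass:* maintain independent samples with Laplacians $L_0,\dots,L_{K+1}$, where $K=\lceil4\log_2n\rceil$, and the sketch of Lemma 12.
2. *On query $(s,t)$:* set $x\leftarrow L_0^+b$ and $y_0\leftarrow0$.
3. For $k=1,\dots,K$, set $y_k\leftarrow y_{k-1}+L_0^+(b-L_ky_{k-1})$.
4. Return $b^T(x+y_K)-\text{ENERGY}(x)-x^TL_{K+1}(y_K-x)$.

Let $z_k=y_k-x^*$. Call $L_0$ *good* if it satisfies the conclusion of Theorem 5.

**CLAIM 13.** *Conditioned on any good $L_0$, we have $\mathbf E\|z_K\|^2=O(Q/d)$, and $\mathbf E\langle w,z_K\rangle^2=O(\|w\|^2/d^2)$ for every fixed $w$.*

PROOF. We work in the image of $L$. The operator $P=L_0^+L$ is self-adjoint for $\langle\cdot,\cdot\rangle$, and its spectrum lies in $[4/5,4/3]$. Thus $\|I-P\|\le1/3$, $\|P\|^2\le2$ and $\|L_0^+b_e\|^2\le2R_e$. The iteration reads
$$z_k=(I-P)z_{k-1}+L_0^+(L-L_k)y_{k-1},$$
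and the second term has mean zero given $y_{k-1}$.

Let $\tau_k=\mathbf E\|z_k\|^2$. Then
$$\tau_k\le\frac{\tau_{k-1}}9+2\sum_e\nu_eR_e\,\mathbf E\,y_{k-1}(e)^2\le\frac{\tau_{k-1}}9+\frac{4W(x^*)+4\tau_{k-1}}D\le\frac{\tau_{k-1}}2+O(Q/d).$$

Let $\sigma_k=\sup_{\|w\|\le1}\mathbf E\langle w,z_k\rangle^2$. By (1), $\mathbf E\,z_{k-1}(e)^2\le R_e\sigma_{k-1}$. Together with (2) for $x^*$, this gives $\nu_e\mathbf E\,y_{k-1}(e)^2\le8/D^2+2\sigma_{k-1}/D$. Hence for $\|w\|\le1$,
$$\mathbf E\langle w,z_k\rangle^2\le\frac{\sigma_{k-1}}9+\sum_e\nu_e\,(Pw)(e)^2\,\mathbf E\,y_{k-1}(e)^2\le\frac{\sigma_{k-1}}2+\frac{16}{D^2}.$$

Finally $\tau_0=\sigma_0=R\le n$, and $2^{-K}R\le\min\{Q/d,1/d^2\}$. □

**LEMMA 14.** *Algorithm 1 has mean squared error $O(Q\log^2n/d^3)$ whp.*

PROOF. We restrict to the event that $L_0$ is good. Then $x$ is potential-like and $\|x\|^2\le2R$, so $W(x)=O(Q)$. Moreover $x-x^*=PL^+(L-L_0)x^*$, and so
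$$\mathbf E\big[\|x-x^*\|^2\,\mathbf 1_{\rm good}\big]\le2\sum_e\nu_eR_e\,x^*(e)^2=O(Q/d).\tag{4}$$
By (3), the error has three parts.

- The error of ENERGY$(x)$ is bounded by Lemma 12.
- Given $x$ and $y_K$, the estimate $x^TL_{K+1}(y_K-x)$ is unbiased. By (2) its variance is at most $4\|y_K-x\|^2/D^2$, which has expectation $O(Q/d^3)$ by (4) and Claim 13.
- The dropped term is $\langle x-x^*,z_K\rangle$. Since $x$ is determined by $L_0$, Claim 13 and (4) bound its second moment by $O(Q/d^3)$. □

## 4. ESTIMATING THE ENERGY IN $\tilde O(nd)$ SPACE

### 4.1 The estimator

We now prove Lemma 12. The edges outside $F$ are known, so only $W=W(x)$ has to be estimated. The sketch has three independent parts.

1. Two samples of $G$.
2. A uniformly random map $h:V\to[d]$, and sketches of its cells. For $i\le j$, the *cell* $\{i,j\}$ is the graph on $h^{-1}(\{i,j\})$ formed by the edges with one end mapped to $i$ and the other to $j$. For each cell we keep the sketches of Lemma 8 with parameter $D'=C\log n$.
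3. One more copy of the second sketch of Lemma 8 for $G$, with sets $E^{(p)}$, and a uniformly random matrix $S\in\{\pm1\}^{d\times n}$. For each power of two $p\in[1/n,1]$ we keep the product of $S$ with the Laplacian of $E^{(p)}$.

Each vertex lies in $d$ cells, so the total size is $\tilde O(nd)$. After the pass we subtract the known edges $E\setminus F$ from the cell sketches, as [KW14] do with edges at low degree vertices. These sketches then give a *cell sample*. It contains each $e\in F$ independently with a known probability $q_e\ge\min\{1,D'R'_e\}$, where $R'_e$ is the resistance of $e$ in its cell of $F$.

**Scales.** Let $\lambda=2^j$ with $j\in\mathbb Z$. Let $\theta_\lambda$ be the even piecewise linear function that vanishes for $|t|\le\lambda/2$ and $|t|\ge2\lambda$, equals $1$ at $|t|=\lambda$, and is linear in between. Put $\psi_\lambda(t)=t^2\theta_\lambda(t)$. Then $\sum_\lambda\psi_\lambda(t)=t^2$, and $\psi_\lambda$ is $8\lambda$-Lipschitz. Thus
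$$W=\sum_\lambda W_\lambda,\qquad W_\lambda=\sum_{e\in F}\psi_\lambda(x(e)).$$

By (2), $W_\lambda=0$ for $\lambda\ge4/D$. The scales $\lambda<d^{-2}$ involve only edges with $|x(e)|\le2d^{-2}$. We estimate their total from the second sample, with variance at most
$$\sum_{e\in F:\ |x(e)|\le2d^{-2}}\frac2D\,|x(e)|^3\le\frac{4W}{d^3}.\tag{5}$$

Now fix a scale $d^{-2}\le\lambda<4/D$ and write $\psi=\psi_\lambda$. For each vertex $u$ let
$$N_u=\sum_{e\in F,\ e\ni u}\min\{x(e)^2/\lambda^2,\ 1\}.$$
Call $u$ *heavy* if the estimate of $N_u$ from the first sample is at least $2d$, and *light* otherwise.

**CLAIM 15.** *Whp $N_u\ge d$ for all heavy $u$, and $N_u\le4d$ for all light $u$. In that case there are at most $2W/(d\lambda^2)$ heavy vertices, and any interval of length $4\lambda$ contains the values of at most $24/(d\lambda)$ of them.*

PROOF. By (2), one edge contributes at most $|x(e)|/(\lambda p_e)\le2d^2/D\le2d/(C\log n)$ to the estimate. The first statement follows from Chernoff bounds. The second follows from $\sum_uN_u\le2W/\lambda^2$.

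For the third, extend the interval by $\lambda$ on both sides to an interval $I$. If $x_u$ lies in the original interval and $e\ni u$, then $|x^I(e)|\ge\min\{|x(e)|,\lambda\}$. So $k$ such heavy vertices satisfy $kd\lambda^2\le2\|x^I\|^2\le24\lambda$. □

We condition on a first sample for which the claim holds. Let $\Gamma_u=\sum_{e\in F,\,e\ni u}\psi(x(e))$. Then
$$W_\lambda=\sum_{u\text{ heavy}}\Gamma_u\ +\sum_{\substack{e\in F\\ \text{both ends light}}}\psi(x(e))\ -\sum_{\substack{e\in F\\ \text{both ends heavy}}}\psi(x(e)).\tag{6}$$
We treat the three sums from right to left.

**CLAIM 16.** *The second sample estimates the last sum in (6) with variance $O(W/d^3)$.*

PROOF. The values at the ends of a contributing edge differ by at most $2\lambda$. Since $G$ is simple, Claim 15 shows that at most $48W/(d^2\lambda^3)$ edges contribute. By (2), each adds at most $\nu_ex(e)^4\le16\lambda^3/D$ to the variance. □

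**CLAIM 17.** *The cell sample estimates the middle sum in (6) with mean squared error $O(W/d^3)$ whp.*

PROOF. Let $e=(u,v)$ contribute, and put $a=|x(e)|\in[\lambda/2,2\lambda]$. Let $I$ be the interval between $x_u$ and $x_v$. Write the energy of $x^I$ on the cell of $e$ as $\alpha_e+\alpha'_e$, where $\alpha_e$ comes from the edges that touch $u$ or $v$. Applying (1) in the cell gives $R'_e\ge a^2/(\alpha_e+\alpha'_e)$.

Condition on $h(u)$ and $h(v)$. For $w\ne v$, an edge $f=\{u,w\}\in F$ lies in the cell of $e$ exactly when $h(w)=h(v)$. It satisfies $x^I(f)^2\le16a^2\min\{x(f)^2/\lambda^2,1\}$. These edges therefore contribute at most $16a^2$ times a sum of independent $[0,1]$ variables with mean at most $N_u/d\le4$. The same holds at $v$, and $e$ itself contributes $a^2$. Hence whp $\alpha_e\le D'a^2$ for all contributing $e$. On this event
$$\frac1{q_e}\le\max\left\{1,\frac{\alpha_e+\alpha'_e}{D'a^2}\right\}\le1+\frac{\alpha'_e}{a^2}.$$

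Given $h$ and the $q_e$, the variance is then at most $\sum_ex(e)^2\alpha'_e$. An edge disjoint from $e$ lies in the cell of $e$ with probability at most $2/d^2$. So $\mathbf E\alpha'_e\le2\|x^I\|^2/d^2\le4a/d^2\le8/d^3$, by (2). Summing over $e$ proves the claim. □

**CLAIM 18.** *The third part of the sketch estimates $\sum_{u\text{ heavy}}\Gamma_u$ with mean squared error $O(W/d^3)$.*

PROOF. Let $p=D\lambda/4$, which is a power of two in $[1/n,1)$. Let $L_F$ be the Laplacian of $F$. Let $L'$ be $1/p$ times the Laplacian of $F\cap E^{(p)}$, and put $\Delta=L_F-L'$. The graph $E^{(p)}$ may be too dense to recover. However, Lemma 8 tells us which edges outside $F$ it contains, so we can compute $S\Delta$.

For heavy $u$, define the vector $\phi^u$ by $\phi^u_v=\psi(x_v-x_u)$. Since $\phi^u_u=0$,
$$-\Gamma_u=(L_F\phi^u)_u=(L'\phi^u)_u+(\Delta\phi^u)_u.$$
The first term on the right involves only edges with $|x(e)|>\lambda/2$. By Lemma 11 these have $R_e>\lambda/4$, and hence $p_e\ge p$. So Lemma 8 gives this term exactly. We estimate the second term by $(S^TS\Delta\phi^u)_u/d$.

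The matrix $S^TS/d$ has unit diagonal. Its entries above the diagonal are uncorrelated, with mean $0$ and variance $1/d$. The total error therefore has second moment at most
$$\frac2d\sum_{u\text{ heavy}}\mathbf E\|\Delta\phi^u\|_2^2\le\frac4{dp}\sum_{e\in F}\ \sum_{u\text{ heavy}}\phi^u(e)^2.$$
Now $\phi^u(e)=0$ unless $x_u$ is within $2\lambda$ of the value at an end of $e$. By Claim 15 this leaves at most $48/(d\lambda)$ heavy vertices $u$. For each of them $|\phi^u(e)|\le8\lambda|x(e)|$. The second moment is thus $O(\lambda W/(d^2p))=O(W/d^3)$. □

**Proof of Lemma 12:** Add the energy of $E\setminus F$, the estimate analyzed in (5), and the estimates of (6) at the $O(\log n)$ remaining scales. Claims 15–18 bound the error. □

### 4.2 Storing the randomness and choosing parameters

The map $h$ and the matrix $S$ take $\tilde O(nd)$ bits and are stored explicitly. Each label $\omega_e$ matters only through $O(\log n)$ bits, which we generate by the usual argument of [Ind06].

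Consider one family of labels and fix all other randomness. The counters that depend on this family, including any products with $S$, are sums over the edges of a fixed graph. For a cell, this is the graph left after the subtraction. If the counters occupy $B$ bits, they can be computed in space $\tilde O(B)$ by reading the labels once, in order. Nisan's generator [Nis92] with a seed of $\tilde O(B)$ bits therefore changes their distribution by $1/\mathrm{poly}(n)$ in total variation. The output depends on the labels only through these counters, so we may replace the families one at a time.

**Proof of Theorem 1:** Run Algorithm 1 with $d'=\lceil C'd\log n\rceil$ in place of $d$, for a large constant $C'$. If $d'>n$, store the graph instead. By Lemma 14 and Markov's inequality, a fixed pair has error at most $\sqrt{\min\{R_{st},n/d^2\}/d^3}$ with probability at least $0.9$. Take the median of $O(\log n)$ independent copies, and then a union bound over all pairs. The components of $G$ are known from Theorem 6. □

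## 5. LOWER BOUNDS FOR EFFECTIVE RESISTANCES

We use a one-way game between Alice and Bob. As in [KW14], Alice holds dense blocks and Bob joins them into a chain. A single bit of a block changes its resistances by about $1/d^2$, which is also the basis of the bound in [DGL+25]. We design the blocks so that Bob can randomize the sign of this change. The rest is a reconstruction argument in the style of [DN03].

For $B\in\{\pm1\}^{d\times d}$, take vertices $u_{i,a}$ and $v_{j,a}$ for $i,j\in[d]$ and $a\in\{\pm1\}$. Let $A$ be the adjacency matrix of the $d$-regular bipartite graph that joins $u_{i,a}$ to $v_{j,a'}$ when $aa'=B_{ij}$. The *block* $G_B$ is the complement of this graph in $K_{4d}$.

**LEMMA 19.** *The resistance between $u_{i,1}$ and $v_{j,a}$ in $G_B$ is at most $1/d$. It equals $\mu_{ij}+a\gamma_{ij}$, where $\mu_{ij}$ and $\gamma_{ij}$ do not depend on $a$, and $B_{ij}\gamma_{ij}\ge1/(11d^2)$.*

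PROOF. On vectors orthogonal to the constants, the Laplacian of $G_B$ acts as $3dI+A$. This matrix has eigenvalues at least $2d$, which gives the first statement. Its inverse is
$$M=\sum_{k\ge0}\frac{(-A)^k}{(3d)^{k+1}}.$$

Write $u=u_{i,1}$ and $v_\pm=v_{j,\pm1}$. Flipping all signs is an automorphism, so $M_{v_+v_+}=M_{v_-v_-}$. Hence $\gamma_{ij}=M_{uv_-}-M_{uv_+}$. The term $k=1$ contributes $B_{ij}/(9d^2)$. Even $k$ contribute nothing, because the graph of $A$ is bipartite. The entries of $A^k$ lie in $[0,d^{k-1}]$, so the odd $k\ge3$ contribute at most $\frac18\cdot\frac1{9d^2}$ in absolute value. Finally $7/72>1/11$. □

**Proof of Theorem 2:** Let $m=\lfloor n/(10d)\rfloor$ and $N=\min\{\lceil rd\rceil,m\}$. By the Gilbert–Varshamov bound there is a code $\mathcal C\subseteq\{\pm1\}^{md^2}$ with relative distance $1/4$ and $\log|\mathcal C|=\Omega(nd)$. Alice reads $X\in\mathcal C$ as $m$ matrices, inserts the corresponding disjoint blocks, and sends the state of the algorithm to Bob.

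Bob chooses $N$ distinct blocks uniformly at random. In each he picks uniform $i,j,a$, and calls $u_{i,1}$ the entrance and $v_{j,a}$ the exit. A *link* between two vertices consists of $d$ paths of length two through new vertices, and has resistance $2/d$. Bob inserts the following edges.

- He links $s$ to the first entrance, each exit to the next entrance, and the last exit to a new vertex $t'$.
- If $r\le1$, he joins $t'$ to $t$ by $\lceil1/r\rceil$ paths of length two. Otherwise he joins them by one path of length $\lceil r/4\rceil$. This piece has resistance in $[r/4,2r]$.
- He attaches each unused block and each leftover vertex to $s$ by one edge.

The construction fits in $n$ vertices, and the graph is simple and connected. Resistances add in series, so $r/4\le R_{st}\le5N/d+2r\le12r$.

Fix distinct $X,X'\in\mathcal C$, and let $Z$ be the difference between the two values of $R_{st}$ for the same choices of Bob. In expectation at least $N/4$ of his $N$ entries differ between $X$ and $X'$. So with probability at least $1/7$, at least $N/8$ of them differ. Fix such entries, leaving only the signs $a_1,\dots,a_N$ random. By Lemma 19,
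$$Z=\delta_0+\sum_{\ell=1}^Na_\ell\delta_\ell,$$
where $|\delta_\ell|\ge2/(11d^2)$ at every differing entry.

We have $\mathbf EZ^2=\sum_{\ell\ge0}\delta_\ell^2$ and $\mathbf EZ^4\le3(\mathbf EZ^2)^2$. The Paley–Zygmund inequality gives $Z^2\ge\mathbf EZ^2/4$ with probability at least $3/16$. Altogether,
$$\Pr\left[|Z|\ge\frac{\sqrt N}{32d^2}\right]\ge\frac1{40}.\tag{7}$$
Since $N\ge\min\{rd,n/(20d)\}$, the threshold in (7) is more than twice the permitted error when $c$ is small.

Reduce the failure probability to $1/1000$ by taking the median of a constant number of copies. Fix the coins so that this bound holds on average over $X\in\mathcal C$ and Bob's choices. Then for at least $9/10$ of the codewords, the algorithm fails on at most $1/100$ of Bob's choices. Since $2/100<1/40$, inequality (7) shows that no two such codewords produce the same state. The state therefore needs $\log(0.9|\mathcal C|)=\Omega(nd)$ bits. □

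## 6. LOWER BOUNDS FOR SHORTEST PATH DISTANCES

In the chain of [KW14] the distance is a sum over the blocks. Such a sum can be estimated to within a constant fraction of its range by storing a few random blocks. To prevent this, we make the distance depend on parities of bits from different blocks. The resulting game is a variant of Boolean hidden hypermatching [GKK+07, VY11], and we follow the Fourier analysis of those papers.

**THEOREM 20** ([KKL88]). *Let $\mathcal A\subseteq\{0,1\}^M$ have density at least $2^{-\kappa}$, and let $f(T)=\mathbf E_{X\in\mathcal A}(-1)^{\sum_{i\in T}X_i}$ for $T\subseteq[M]$. Then $\sum_T\delta^{|T|}f(T)^2\le2^{2\delta\kappa}$ for all $\delta\in[0,1]$.*

**Proof of Theorem 4:** Let $m=\lfloor2\beta\rfloor+1$, $q=\lceil2\log_2n\rceil$, $N=mq$ and $k=\lfloor n/(16N)\rfloor$. If $c$ is small, then $k\ge3$.

*The game.* Alice has uniform matrices $X_1,\dots,X_N\in\{0,1\}^{k\times k}$. Bob has a uniform position in each matrix, and a uniform partition of $[N]$ into $m$ numbered groups of size $q$. Let $\pi_g$ be the parity of the $q$ selected bits in group $g$. Bob also has $z\in\{0,1\}^m$, which is $\pi$ or its complement with equal probability. He must decide which.

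*The reduction.* For each $\ell\in[N]$ and $a,a'\in\{0,1\}$, Alice inserts a bipartite graph on $k+k$ new vertices. It has the edge $(i,j)$ exactly when $X_\ell(i,j)=a\oplus a'$. She adds one more vertex adjacent to all $2k$ of them.

For each group Bob creates vertices $(h,a)$ with $0\le h\le q$ and $a\in\{0,1\}$. Let $\ell$ be the $h$-th member of the group, and let $(i,j)$ be its position. For all $a,a'$, he joins $(h-1,a)$ to left vertex $i$ of Alice's graph $(\ell,a,a')$, and joins its right vertex $j$ to $(h,a')$. This connection has length $3$ if $a'=a\oplus X_\ell(i,j)$, and length $4$ otherwise. In group $g$, the distance from $(0,0)$ to $(q,z_g)$ is therefore $3q$ if $z_g=\pi_g$, and $3q+1$ otherwise.

Bob identifies the vertex $(q,z_g)$ of each group with the vertex $(0,0)$ of the next, and names the two ends $s$ and $t$. At most $16Nk\le n$ vertices are used, and the others are attached to $s$. The distance from $s$ to $t$ is $3qm$ if $z=\pi$, and $3qm+m$ otherwise. Since $m>2\beta$, the streaming algorithm solves the game.

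*The communication bound.* Let $\kappa=Nk^2/8\ge N$, and suppose that Alice sends at most $\kappa-7$ bits. We may fix the coins. With probability at least $1-2^{-7}$, the set $\mathcal A$ of inputs that produce her message has density at least $2^{-\kappa}$. For such a set, Theorem 20 with $\delta=j/\kappa$ gives
$$\sum_{|T|=j}f(T)^2\le(4\kappa/j)^j\qquad(1\le j\le N).$$

For nonempty $J\subseteq[m]$, let $T_J$ be the set of the $j=q|J|$ selected bits in the groups of $J$. It is uniform among $\binom Njk^{2j}\ge(Nk^2/j)^j$ sets. Therefore $\mathbf Ef(T_J)^2\le2^{-j}$, and
$$\mathbf E\sum_{J\ne\emptyset}f(T_J)^2\le(1+2^{-q})^m-1\le2/n.$$

Condition on the message, the positions and the partition. By Parseval's identity and the Cauchy–Schwarz inequality, the law of $\pi$ is within $(\sum_{J\neq\emptyset}f(T_J)^2)^{1/2}$ of uniform in $\ell_1$. So is the law of its complement. Bob thus succeeds with probability at most $1/2+2^{-7}+\sqrt{2/n}<2/3$, a contradiction. The space is therefore $\Omega(Nk^2)=\Omega(n^2/(\beta\log n))$. □
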